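# For bounded Hardy–Krause variation the Monte Carlo rate can be beaten at a total cost polynomial in the dimension

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The star discrepancy of $n$ points is the worst case error of the equal weight rule with these nodes for functions of Hardy–Krause variation at most one (see Niederreiter (1992)). In this paper we study how much *work* is needed to integrate such functions when the dimension is large and arbitrary algorithms are allowed.

We begin with the definitions. Let $\Gamma=\Gamma_1\times\dots\times\Gamma_d$, where each $\Gamma_i$ is a finite subset of $[0,1]$ containing $1$. On this grid a function $f:[0,1]^d\to\mathbb R$ has a unique expansion
$$f(\mathbf t)=\sum_{\mathbf x\in\Gamma}c_{\mathbf x}1_{[\mathbf 0,\mathbf x]}(\mathbf t),\qquad \mathbf t\in\Gamma. \tag{1}$$
We put $\|f\|_{HK}=\sup_\Gamma\sum_{\mathbf x}|c_{\mathbf x}|$. This is $|f(\mathbf 1)|$ plus the Hardy–Krause variation of $f$. Let $F_d$ be the unit ball of this norm. The error of a randomized algorithm $\mathcal A$ is
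$$e(\mathcal A)=\sup_{f\in F_d}\Big(\mathbb E\Big|\mathcal A(f)-\int_{[0,1]^d}f(\mathbf t)\,d\mathbf t\Big|^2\Big)^{1/2}. \tag{2}$$
We use the real number model, in which an *operation* is an arithmetic operation, a comparison, a square root, or the drawing of a uniform random number. The *total cost* counts both function values and operations.

The Monte Carlo method has error at most $n^{-1/2}$ with $n$ function values and $O(nd)$ operations. Low discrepancy points give the order $n^{-1}(\log n)^{d-1}$, but this bound says little for large $d$. Heinrich, Novak, Wasilkowski and Woźniakowski (2001) proved that there exist $n$ points with star discrepancy at most
$$c\,d^{1/2}n^{-1/2}. \tag{3}$$
They asked for a construction, and whether the power of $n$ can be improved. Dick (2026) showed that it cannot be improved if the dependence on $d$ is to remain polynomial. His argument extends to all deterministic algorithms and to all linear randomized rules (see Theorem 4). The latter include scrambled nets, randomly shifted lattice rules, and the rules of Bansal and Jiang (2025).

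This leaves open the question that motivates such bounds. Is there *any* algorithm which achieves the error $\varepsilon$ on $F_d$ at a total cost $O(d^q\varepsilon^{-p})$ with $p<2$?

If only function values are counted, then nonlinear methods help. Anchored boxes have VC-dimension $d$, so the learning rates of Srebro *et al.* (2010), combined with a control variate, give an error of order $d^{1/2}n^{-1}$ up to logarithms (see also Krieg (2023) for a related class). However, one has to fit a combination of boxes to the data, and there are up to about $n^d$ candidates. Even a fit that is given for free brings no obvious saving. The standard estimate guarantees that $k$ boxes reduce the variance to order $1/k$, but they also multiply the cost of a sample by $k$.

We prove that the answer is nevertheless positive. For all $d\ge1$ and $n\ge2$ we construct an unbiased randomized algorithm $\mathcal A_{n,d}$ that uses at most $n$ function values and satisfies
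$$e(\mathcal A_{n,d})\le c\,d^{5/4}n^{-3/4}(\log n)^{7/4}. \tag{4}$$
Its number of operations is
$$O\big(n\,(d+\log^{10}n)\big), \tag{5}$$
which is that of Monte Carlo up to a logarithmic factor. Here and below, $c$ and the factors in the $O$-notation are absolute constants. Hence the error $\varepsilon\in(0,1)$ is achieved with
$$n=O\big(d^{5/3}\varepsilon^{-4/3}\log^{7/3}(2d/\varepsilon)\big), \tag{6}$$
and every $p>4/3$ is admissible in the question above. We know of no earlier bound on the total cost with $p<2$.

The algorithm is adaptive and nonlinear, and it uses the bound on the norm of $f$. The right hand side of (4) is below $n^{-1/2}$ only when $n$ exceeds roughly $d^5$. Our constants are large, and we make no claim about practical performance.

The idea is to build $S$ points one binary digit at a time. The next digits of all the points are chosen together, so that they are balanced with respect to $f$. The error made at each digit is then the integral of a function whose $L_2$-norm is about $S^{-1}$ rather than $S^{-1/2}$. We estimate this integral from $S$ random samples and subtract it. This leaves an error of about $S^{-3/2}$ for about $S^2$ function values per digit. The main difficulty is to find the digits with about $S^2$ operations.

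Several ingredients have predecessors. Advancing many paths together in a balanced way is the idea of L'Ecuyer *et al.* (2008), who need a known Markov chain. Dwivedi and Mackey (2024) balance sample points with respect to a known kernel. We have only values of $f$, and we take them at all combinations of some prefixes and some suffixes, as in the cross approximation of Oseledets and Tyrtyshnikov (2010). The correction by a telescoping sum is similar to the error reduction of Cohen *et al.* (2021). Further sources are named where they are used.

The proof needs only a bound on a factorization norm of $f$ and on its variation along axis-parallel lines. It therefore applies to other classes (see Theorem 3). These include mixtures of products of bounded univariate functions of bounded variation, whose Hardy–Krause variation may be exponential in $d$. They also include mixtures of half-spaces and, with the exponent $5/8$ in place of $3/4$, mixtures of balls.

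We also prove two lower bounds. The first shows that both randomization and nonlinearity are necessary for (4). The second shows that the exponent $3/4$ is optimal for the larger class defined by the factorization norm, even if operations are free (see Theorem 5). We do not know whether $4/3$ is the best exponent of the total cost for $F_d$ itself.

**2. Upper bounds.** In Subsection 2.1 we solve certain dense linear systems in nearly quadratic time. In Subsection 2.2 we use this to choose signs. The integration algorithm is in Subsection 2.3, which uses only the definition of $\gamma_2$, its basic properties, and the statement of Lemma 4.

Throughout this section $S=2^\ell$ with an integer $\ell\ge5$. By $\|\cdot\|$ we denote the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and the sum of the singular values is $\|\cdot\|_*$. We write $|X|=(X^TX)^{1/2}$ and recall that $\|XY\|_*\le\|X\|_F\|Y\|_F$.

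If $\xi$ is a vector of independent random signs and $a$ is a fixed vector, then Hoeffding's inequality gives
$$\mathbb P\{\langle a,\xi\rangle^2>20\ell\|a\|^2\}\le 2e^{-10\ell}\le 2S^{-14}. \tag{7}$$
We also need a standard sampling estimate.

LEMMA 1. *Let $y_1,\dots,y_k$ be independent copies of a random vector $y\in\mathbb R^N$ with $\|y\|^2\le M$. Assume that $\Sigma=\mathbb E\,yy^T$ has norm at most $2$. Then*
$$\mathbb P\Big\{\Big\|\frac1k\sum_{i=1}^ky_iy_i^T-\Sigma\Big\|>\frac14\Big\}\le2N\exp\Big(-\frac{k}{70M}\Big).$$

Proof. For independent centered symmetric $N\times N$ matrices $X_i$ with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le v$, the matrix Bernstein inequality (Tropp (2012), Theorem 1.4) gives
$$\mathbb P\Big\{\Big\|\sum X_i\Big\|\ge t\Big\}\le 2N\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$
Take $X_i=(y_iy_i^T-\Sigma)/k$, $R=M/k$, $v=2M/k$ and $t=1/4$. ∎

**2.1.** *Linear systems with a small mean singular value.* We use recursive preconditioning by random sketches. This approach, and bounds closely related to Lemma 3, are due to Dereziński *et al.* (2025) and Dereziński and Sidford (2025). For skew-symmetric matrices there is a short direct proof, based on a two-grid iteration in the spirit of Brakhage (1960).

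Let $N\le2S$ be a power of two and let $W$ be the $N\times N$ Walsh–Hadamard matrix with entries $\pm1$. As in Ailon and Chazelle (2009), we multiply it by a diagonal matrix $\Xi$ of independent random signs. Let $\Omega$ consist of $k$ rows of $k^{-1/2}W\Xi$, chosen independently and uniformly. Then $\|\Omega\|^2\le\|\Omega\|_F^2=N$. For $k\le N$, the fast Walsh transform applies $\Omega$ or $\Omega^T$ to a vector in $O(N\log N)$ operations. Put $c_1=14000$.

LEMMA 2. *Let $Y$ and $Z$ be fixed $N\times N$ matrices with $\|Y\|^2\le2$, and let $k\ge c_1\ell^2\|Y\|_F^2$. Then, with probability at least $1-S^{-10}$,*
$$\|Y^T(\Omega^T\Omega-I)Y\|\le\tfrac14\quad\text{and}\quad\|\Omega Z\|_F^2\le20\ell\|Z\|_F^2. \tag{8}$$

Proof. Apply (7) to all entries of $W\Xi Y$ and $W\Xi Z$. Outside an event of probability at most $4N^2S^{-14}$, the rows of these matrices have squared norms at most $20\ell\|Y\|_F^2$ and $20\ell\|Z\|_F^2$, respectively. This gives the second inequality.

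For fixed $\Xi$, a random row $y$ of $W\Xi Y$ satisfies $\mathbb E\,yy^T=Y^TY$. By Lemma 1, the first inequality then fails with probability at most $2Ne^{-10\ell}$. The two probabilities add up to less than $S^{-10}$. ∎

LEMMA 3. *Let $N\le 2S$ be a power of two, let $\rho>0$, and let $H$ be a real skew-symmetric $N\times N$ matrix with $\|H\|_*\le\rho N$. With $O(N^2\ell^8)$ operations one can compute $L\xi$ for a given vector $\xi$, where the random matrix $L$ does not depend on $\xi$ and, with probability at least $1-S^{-9}$,*
$$\|L-(\rho I+H)^{-1}\|\le S^{-6}/\rho. \tag{9}$$

Proof. Let $\kappa$ be the smallest power of two with $\kappa\ge144c_1\ell^4$, and let $\theta=2c_1\ell^2\kappa$. We define $L$ recursively for every skew-symmetric $H$ and every $\rho>0$. We show by induction that, if $\|H\|_*\le\rho N$, then (9) fails with probability at most $S^{-10}\log_2N$.

If $N\le\theta$, we invert $\rho I+H$ by Gaussian elimination. This matrix is nonsingular since the eigenvalues of $H$ are purely imaginary.

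Let $N>\theta$. Put $k=N/\kappa$ and $\sigma=\theta\rho$, draw the $k\times N$ matrix $\Omega$, and compute the skew-symmetric matrix $H'=\Omega H\Omega^T$. Let $L'$ be given by the recursion for $H'$ and $\sigma$. With $K=\sigma I+H$ and $K_0=\rho I+H$, define
$$P=\sigma^{-1}(I-\Omega^TL'\Omega H),$$
$$P_1=P\sum_{0\le i<3\ell}(I-KP)^i,\qquad L=P_1\sum_{0\le i<12\theta\ell}(I-K_0P_1)^i.$$

We first estimate the error. The matrices
$$G=HK^{-1},\qquad Y=(|G|+N^{-1}I)^{1/2},\qquad Z=|H|^{1/2}$$
are used only in the analysis. They are functions of the normal matrix $H$, so they commute. A singular value $s$ of $H$ corresponds to the singular value $s(\sigma^2+s^2)^{-1/2}\le\min(1,s/\sigma)$ of $G$. Therefore
$$\|Y\|^2\le2,\qquad \|Y^{-1}\|^2\le N,\qquad\|Y^{-1}GY^{-1}\|\le1, \tag{10}$$
and $\|Y\|_F^2\le N/\theta+1\le 2N/\theta=k/(c_1\ell^2)$. By Lemma 2 we may assume (8).

We can write $H=ZJZ$ with $\|J\|\le1$. Hence
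$$\|H'\|_*\le\|\Omega Z\|_F^2\le20\ell\rho N\le\sigma k.$$
By induction we may thus also assume that $\|L'-(\sigma I+H')^{-1}\|\le S^{-6}/\sigma$. The two excluded events have total probability at most $S^{-10}\log_2N$.

Let $\widetilde K=\sigma I+\Omega^T\Omega H$. The Woodbury formula gives
$$\widetilde K^{-1}=\sigma^{-1}\big(I-\Omega^T(\sigma I+H')^{-1}\Omega H\big).$$
Moreover,
$$Y\widetilde KK^{-1}Y^{-1}=I+\big(Y(\Omega^T\Omega-I)Y\big)\big(Y^{-1}GY^{-1}\big).$$
By (8) and (10) this matrix is within $1/4$ of $I$. Its inverse $YK\widetilde K^{-1}Y^{-1}$ is therefore within $1/3$ of $I$. Since $\|H\|\le\sigma N$, we have $\|K\|\le2\sigma N$ and $\|P-\widetilde K^{-1}\|\le N^2S^{-6}/\sigma$. It follows that
$$\|Y(I-KP)Y^{-1}\|\le\tfrac13+(2N)^{1/2}\cdot2N^3S^{-6}\le\tfrac12. \tag{11}$$
As $I-KP_1=(I-KP)^{3\ell}$ and $\theta<N\le2S$, we get
$$\|I-KP_1\|\le(2N)^{1/2}S^{-3}\le1/(2\theta).$$

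Next we have
$$I-K_0P_1=(\sigma-\rho)K^{-1}+K_0K^{-1}(I-KP_1).$$
Skew-symmetry of $H$ gives $\|K^{-1}\|\le1/\sigma$ and $\|K_0K^{-1}\|\le1$. Thus $\|I-K_0P_1\|\le1-1/(2\theta)$, and
$$\|I-K_0L\|\le(1-1/(2\theta))^{12\theta\ell}\le S^{-6}.$$
Together with $\|K_0^{-1}\|\le1/\rho$ this proves (9).

We now count operations. The matrices $\Omega$ and $H'$ of all levels, and the inverse at the last level, are computed once. This takes $O(\theta N^2)$ operations. Let $T(N)$ be the cost of applying $L$ afterwards. One application of $L$ needs $36\theta\ell^2\le\kappa^2/2$ applications of $L'$. Hence
$$T(N)\le\frac{\kappa^2}2\big(T(N/\kappa)+O(N^2)\big),$$
while $T(N)=O(N^2)$ for $N\le\theta$. Dividing by $N^2$ and summing a geometric series, we obtain $T(N)=O(\kappa^2N^2)=O(N^2\ell^8)$. ∎

**2.2.** *Choice of signs.* For a real matrix $M=(M_{pz})$, let $\gamma_2(M)$ be the least $\gamma\ge0$ such that
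$$M_{pz}=\gamma\langle\alpha_p,\beta_z\rangle$$
for some Euclidean vectors $\alpha_p,\beta_z$ of length at most one. This is a well known norm (see, e.g., Matoušek *et al.* (2020)). It is unchanged by transposition and by repeating rows or columns. It does not increase if rows or columns are multiplied by numbers from $[-1,1]$. If $M$ has at most $k$ distinct nonzero rows, then taking coordinate vectors or zero for the $\alpha_p$ shows that
$$\gamma_2(M)\le k^{1/2}\max_{p,z}|M_{pz}|. \tag{12}$$

The existence of good signs in the next lemma is a matter of balancing vectors in an ellipsoid, a problem studied by Banaszczyk (1990). We must find them quickly, from samples, and without knowing the factorization. We use a random walk in the cube, following Bansal (2010) and Lovett and Meka (2015), but one that makes only $O(\ell^2)$ steps.

LEMMA 4. *Let $\Delta_1,\dots,\Delta_S$ be real functions on a finite set $\mathcal Z$, equipped with the uniform probability measure. Assume that the matrix $(\Delta_s(z))$ has $\gamma_2$-norm at most one. From the values of these functions at $S$ independent random points, and with $O(S^2\ell^{10})$ further operations, one can compute random signs $e_1,\dots,e_S$ with $\mathbb Ee_s=0$ and*
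$$\mathbb E\Big\|\sum_{s=1}^Se_s\Delta_s\Big\|_{L_2(\mathcal Z)}^2\le c\,\ell.$$

Proof. Write $\Delta_s(z)=\langle\alpha_s,\beta_z\rangle$ with vectors of length at most one. After projecting onto the span of the $\alpha_s$, we may assume that they lie in $\mathbb R^S$. Let $U$ be the matrix with columns $\alpha_s$. Let $z_1,\dots,z_S$ be the random points and let $A$ be the matrix with entries $A_{rs}=\Delta_s(z_r)$. The algorithm knows $A$ but not $U$.

We start at $x=0$. For $x\in(-1,1)^S$ put
$$\varphi_s=(1-x_s^2)^{1/2},\qquad\Phi=\sum_s\varphi_s,\qquad D=\operatorname{diag}(\varphi_s^2),$$
$$B=AD,\qquad\rho=2(S/\Phi)^{1/2},\qquad\Pi=\rho^2(\rho^2I+B^TB)^{-1}.$$
We have $\|UD\|_F^2\le\Phi$. Hence the factorization of $A$ gives $\|B\|_*\le(S\Phi)^{1/2}\le S$. If $\lambda_i$ are the singular values of $B$, then
$$\operatorname{tr}(I-\Pi)=\sum_i\frac{\lambda_i^2}{\rho^2+\lambda_i^2}\le\frac{\|B\|_*}{2\rho}\le\frac\Phi4,\qquad
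\|B\Pi\|_F^2\le\rho^2\operatorname{tr}(I-\Pi)\le S. \tag{13}$$

The matrix $\Pi$ is the upper left block of $\rho(\rho I+H)^{-1}$, where
$$H=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix}.$$
Since $\|H\|_*\le2S$ and $\rho\ge2$, Lemma 3 applies with $N=2S$. Let $\widetilde\Pi$ be the upper left block of $\rho L$, and let $\eta=1/(20\sqrt\ell)$.

One step of the walk is as follows. Draw a vector $\xi$ of independent signs and compute $v=\eta\widetilde\Pi\xi$. If some entry of $v$ exceeds $1/4$ in modulus, set $v=0$. Then move to
$$x'=x+Dv.$$
Replacing $\xi$ by $-\xi$ replaces $v$ by $-v$, so the walk is a martingale. It stays in the open cube because
$$1-x_s'^2=(1-x_s^2)\big((1-x_sv_s)^2-v_s^2\big)>0. \tag{14}$$

We analyze one step, with expectations conditional on the $z_r$ and on the earlier steps. Let $v^*=\eta\Pi\xi$. The rows of $\Pi$ have length at most one. By (7) and (9), outside an event of probability at most $2S^{-9}$ the vector $v$ is not reset and $\|v-v^*\|^2\le\eta^2S^{-11}$. In any case $\|v-v^*\|^2\le S$. Therefore
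$$\mathbb E\|v-v^*\|^2\le\eta^2S^{-11}+2S^{-8}\le\frac{\eta^2}{100S}. \tag{15}$$

The matrix $\Pi^2-(2\Pi-I)$ is positive semidefinite, and $\varphi_s\le1$. Hence (13) gives
$$\sum_s\varphi_s\mathbb E(v_s^*)^2=\eta^2\sum_s\varphi_s(\Pi^2)_{ss}\ge\eta^2\big(\Phi-2\operatorname{tr}(I-\Pi)\big)\ge\eta^2\Phi/2.$$
By (15), the bound $\varphi_s\le\Phi$ and the triangle inequality, $\sum_s\varphi_s\mathbb Ev_s^2\ge\eta^2\Phi/4$. From (14) and $3/4\le1-x_sv_s\le5/4$ we obtain
$$\varphi_s'\le\varphi_s\big(1-x_sv_s-\tfrac25v_s^2\big).$$
Since $\mathbb Ev=0$, this yields
$$\mathbb E\,\Phi'\le(1-\eta^2/10)\,\Phi. \tag{16}$$

We also have $\mathbb E\|Bv^*\|^2\le\eta^2S$ by (13), and $\mathbb E\|UDv^*\|^2\le\eta^2\Phi$ since $\|\Pi\|\le1$. Using (15) with $\|B\|\le S$ and $\|UD\|^2\le\Phi$, we get
$$\mathbb E\|A(x'-x)\|^2\le4\eta^2S,\qquad\mathbb E\|U(x'-x)\|^2\le4\eta^2\Phi. \tag{17}$$

We make $10\ell/\eta^2=4000\ell^2$ steps, which cost $O(S^2\ell^{10})$ operations. Initially $\Phi=S$, so (16) shows that $\mathbb E\Phi\le1$ at the end. Martingale increments are orthogonal. Hence (16) and (17) give, for the final $x$,
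$$\mathbb E\|Ax\|^2\le40\ell S,\qquad\mathbb E\|Ux\|^2\le4\eta^2\sum_{i\ge0}(1-\eta^2/10)^iS=40S.$$
We now choose the signs $e_s$ independently, with means $x_s$. This adds at most $S\,\mathbb E\Phi$ to the first expectation and at most $\mathbb E\Phi$ to the second. Thus $\mathbb Ee=0$ and
$$\mathbb E\|Ae\|^2\le41\ell S,\qquad\mathbb E\|Ue\|^2\le41S. \tag{18}$$

It remains to pass from the sample to all of $\mathcal Z$. Let $\Sigma$ be the mean of $\beta_z\beta_z^T$ over $\mathcal Z$, let $\widehat\Sigma$ be its mean over $z_1,\dots,z_S$, and let $\tau=700\ell/S$. Apply Lemma 1 to $y=(\Sigma+\tau I)^{-1/2}\beta_z$ with $M=1/\tau$. Outside an event of probability at most $2S^{-13}$ we have $\Sigma-\widehat\Sigma\le(\Sigma+\tau I)/4$ in the sense of quadratic forms. Then $h=\sum_se_s\Delta_s$ satisfies
$$\|h\|_{L_2}^2=\langle\Sigma Ue,Ue\rangle\le\frac4{3S}\|Ae\|^2+\frac\tau3\|Ue\|^2.$$
On the exceptional event we use $|h|\le S$. Now (18) completes the proof. ∎

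**2.3.** *Bounds based on the factorization norm.* We first consider the mean of a function $F:\{-1,1\}^m\to\mathbb R$. For $1\le j\le m$ we split its argument into a *prefix* $p$ of length $j$ and a *suffix* $z$ of length $m-j$. The matrix $(F(p,z))$, with rows indexed by the prefixes, is the $j$th *unfolding* of $F$. Let $\gamma(F,k)$ be the largest $\gamma_2$-norm of a matrix formed by at most $k$ rows of one unfolding. In the next theorem an argument is handed to $F$ as a pair of a stored prefix and a stored suffix.

THEOREM 1. *Let $m\ge1$ and $S=2^\ell\ge32$. There is a randomized algorithm that uses at most $5mS^2$ values of $F$ and $O(mS^2\ell^{10}+m^2S)$ operations and has the following property. If $\gamma(F,2S)\le1$, then its output is an unbiased estimate of the mean of $F$, with variance at most*
$$c\,m\ell S^{-3}.$$

Proof. We construct prefixes $p_1^j,\dots,p_S^j$ of length $j$ for $j=0,\dots,m$, starting with empty ones. Given the prefixes of length $j-1$, put
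$$\Delta_s(z)=\tfrac12\big(F(p_s^{j-1},1,z)-F(p_s^{j-1},-1,z)\big),\qquad z\in\{-1,1\}^{m-j}.$$
These functions involve at most $2S$ rows of the $j$th unfolding. Half the difference of two vectors of length at most one again has length at most one. Hence Lemma 4 applies. With the signs $e_s$ that it returns, we set
$$p_s^j=(p_s^{j-1},e_s),\qquad h_j=\sum_{s=1}^Se_s\Delta_s.$$

Let $\mu_j$ be the mean of $S^{-1}\sum_sF(p_s^j,z)$ over all suffixes $z$. Then $\mu_0$ is the mean of $F$, and $\mu_m$ can be computed from $S$ values. We have
$$F(p_s^j,z)=\tfrac12\big(F(p_s^{j-1},1,z)+F(p_s^{j-1},-1,z)\big)+e_s\Delta_s(z).$$
Thus $\mu_j-\mu_{j-1}=\overline h_j/S$, where $\overline h_j$ is the mean of $h_j$, and
$$\mu_0=\mu_m-\frac1S\sum_{j=1}^m\overline h_j. \tag{19}$$

For each $j$ we draw $S$ new independent uniform suffixes, and we let $\widehat h_j$ be the average of $h_j$ over them. The output is
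$$\widehat\mu=\mu_m-\frac1S\sum_{j=1}^m\widehat h_j.$$
Given all the prefixes, the differences $\widehat h_j-\overline h_j$ are independent and centered, with variances at most $\|h_j\|_{L_2}^2/S$. By (19) and Lemma 4 we get $\mathbb E\widehat\mu=\mu_0$ and
$$\mathbb E(\widehat\mu-\mu_0)^2\le S^{-3}\sum_{j=1}^m\mathbb E\|h_j\|_{L_2}^2\le c\,m\ell S^{-3}.$$

Each $j$ requires $2S^2$ values for the signs and $2S^2$ values for $\widehat h_j$. It also requires $O(S^2\ell^{10})$ operations in Lemma 4, and $O(mS)$ operations to draw the suffixes. ∎

We now return to the cube and prove our main result.

THEOREM 2. *For all $d\ge1$ and $n\ge2$ there is a randomized algorithm, unbiased on $F_d$, that uses at most $n$ function values and $O(n(d+\log^{10}n))$ operations and has error at most*
$$c\,d^{5/4}n^{-3/4}(\log n)^{7/4}.$$

Proof. Let $b=\lceil2\log_2n\rceil$ and $m=db$. If $n<5120\,m^{5/3}$, then the claimed bound is at least one for a suitable $c$. Since $|f|\le1$, one value at a uniform random point is then enough.

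Otherwise let $S=2^\ell$ be the largest power of two with $5mS^2\le n$. Then $S\ge32$ and $S^2>n/(20m)$. Since $m\le n^{3/5}$, we also have $b=O(S)$.

Draw $\mathbf u$ uniformly from $[0,1)^d$. For $y\in\{-1,1\}^m$ put $F(y)=f(\mathbf t(y))$, where
$$t_i(y)=2^{-b}u_i+\sum_{k=1}^b2^{-k}\,\frac{1+y_{(i-1)b+k}}2,\qquad i=1,\dots,d.$$
The mean of $F$ is a randomly shifted product rectangle rule. It is an unbiased estimate of the integral of $f$.

Suppose that $f$ has variation at most $V$ on every axis-parallel line. The univariate rule has error at most $V2^{-b}$ on such a line. Replacing one integration at a time, we see that the mean of $F$ differs from the integral by at most $dV2^{-b}\le V/n$.

Suppose also that $\gamma(F,2S)\le\gamma$ for all $\mathbf u$. We apply Theorem 1 to $F/\gamma$ and multiply the output by $\gamma$. The result is unbiased, and its root mean square error is at most
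$$V/n+c\,\gamma\,(m\ell)^{1/2}S^{-3/2}=O\big(V/n+\gamma\,m^{5/4}n^{-3/4}(\log n)^{1/2}\big). \tag{20}$$

We claim that $V=1$ and $\gamma=\sqrt2$ are admissible for $f\in F_d$. By (1) and the triangle inequality, it is enough to check this for $f=1_{[\mathbf 0,\mathbf x]}$. The claim about $V$ is then clear.

Consider an unfolding whose prefixes end with a digit of the $i$th coordinate. A prefix determines $t_1,\dots,t_{i-1}$ and a dyadic interval containing $t_i$. Its row is zero unless $t_k\le x_k$ for all $k<i$ and the interval meets $[0,x_i]$. In that case the interval either lies to the left of $x_i$, or is the unique one that contains $x_i$. Each of these two possibilities determines the row. So there are at most two distinct nonzero rows, and (12) proves the claim. The error bound now follows from (20).

Finally, $\mathbf t(y)$ is the sum of a vector depending on the prefix and a vector depending on the suffix. All these vectors are computed in $O(m^2S)=O(dmS^2)=O(nd)$ operations. Each node then costs $O(d)$ operations. Together with Theorem 1 this gives the stated count. ∎

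The estimate (20) applies to more than anchored boxes. We say that $f$ is a *mixture* of functions from a given family if $f(\mathbf t)=\int g_w(\mathbf t)\,d\nu(w)$, where the $g_w$ belong to the family, $g_w(\mathbf t)$ is jointly measurable, and $\nu$ is a signed measure of total variation at most one.

THEOREM 3. *Let $d\ge1$ and $n\ge2$, and put $\delta=d^{5/4}n^{-3/4}(\log n)^{7/4}$. For each family below there is an unbiased algorithm, with the cost stated in Theorem 2, whose root mean square error for every mixture is at most*

(a) *$c(1+V)\delta$, for the products $g_1(t_1)\cdots g_d(t_d)$ in which each $g_i$ is bounded by one in modulus and has variation at most $V$;*

(b) *$c\,\delta$, for the functions $(1+\|\omega\|_\infty)^{-1}\cos(\langle\omega,\mathbf t\rangle+\vartheta)$ with $\omega\in\mathbb R^d$ and $\vartheta\in\mathbb R$;*

(c) *$c\,\delta\log n$, for the indicators of half-spaces;*

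(d) *$c\,d^{9/8}n^{-5/8}(\log n)^{21/8}$, for the indicators of Euclidean balls.*

Proof. We use the algorithm and the notation of the previous proof. The case $n<5120\,m^{5/3}$ is again trivial. The variation on axis-parallel lines is at most $V$ in (a), and at most $2$ in the other cases. By (20) and the triangle inequality, it remains to estimate $\gamma(F,2S)$ for a single member of each family. Let the prefixes end in the $i$th coordinate.

(a) The factors $g_k$ with $k\ne i$ multiply rows or columns by numbers from $[-1,1]$. The univariate function $g_i$ satisfies $\|g_i\|_{HK}\le1+V$. Hence $\gamma=\sqrt2(1+V)$ is admissible.

(b) The argument of the cosine has the form $a(p)+a'(z)$. The addition formula gives a factorization with unit vectors in the plane, so $\gamma=1$ is admissible.

(c) The half-space is described by an inequality between some $a(p)$ and some $a'(z)$. Order $2S$ rows by the value of $a(p)$. Each column is then the indicator of an initial segment, which is a disjoint union of at most $\ell+2$ dyadic blocks of rows. Each row lies in $\ell+2$ dyadic blocks. The corresponding incidence vectors give $\gamma=\ell+2$.

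(d) Write $\mathbf t=\mathbf a(p)+\mathbf a'(z)$, where the supports of $\mathbf a$ and $\mathbf a'$ have at most the $i$th coordinate in common. For a ball with center $\mathbf x$ we have
$$\|\mathbf t-\mathbf x\|^2=\|\mathbf a-\mathbf x\|^2+2a_ia_i'+\|\mathbf a'\|^2-2\langle\mathbf x,\mathbf a'\rangle.$$
Thus the matrix is an incidence matrix of at most $2S$ planar points $(\|\mathbf a-\mathbf x\|^2,a_i)$ and of half-planes. It has $O(S^2)$ distinct columns, and this set system has hereditary discrepancy $O(S^{1/4})$ by Matoušek (1995). The $\gamma_2$-norm of a system of $k\ge2$ sets is at most $O(\log k)$ times its hereditary discrepancy, by Matoušek *et al.* (2020). Hence we can take $\gamma=O(S^{1/4}\ell)=O((n/m)^{1/8}\log n)$. ∎

Part (a) with $V=2$ covers all axis-parallel boxes. Part (b) covers functions with a bounded first Fourier moment, as in Barron (1993).

REMARK 1. Subsection 2.1 is not needed if one only wants an exponent $p<2$. We can compute $\Pi\xi$ in Lemma 4 by Gaussian elimination, and use $S^2$ suffixes for each $\widehat h_j$. The variance in Theorem 1 is then $O(m\ell S^{-4})$, with $O(mS^3)$ values and $O(mS^3\ell^2+m^2S^2)$ operations. This simpler algorithm gives every $p>3/2$.

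REMARK 2. Since the signs in Lemma 4 are centered, the $\mu_j$ form a martingale. Hence $\mathbb E(\mu_m-\mu_0)^2\le c\,m\ell S^{-2}$. The $S$ constructed points therefore form an equal weight rule whose root mean square error is $O(d^{1/2}S^{-1}\log n)$ for the given $f\in F_d$. This does not conflict with lower bounds on the star discrepancy, because the points depend on $f$.

**3. Lower bounds.** We first show that neither randomization nor nonlinearity can be dropped from Theorem 2. By a *linear randomized rule* we mean $Q(f)=\sum_{i=1}^na_if(\mathbf t_i)$, where the real coefficients and the nodes are random but do not depend on $f$. The proof adapts the Gram matrix argument that Dick (2026) used for deterministic rules with equal weights.

THEOREM 4. *Let $\binom dk\ge2n$. Every deterministic algorithm with $n$ function values, and every linear randomized rule with $n$ nodes, has error at least*
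$$\tfrac12\,9^{-k}n^{-1/2}$$
*on $F_d$. Consequently, for such algorithms no bound $Cd^qn^{-r}$ with $r>1/2$ can hold for all $n$ and $d$.*

Proof. For a linear functional on a convex symmetric class, every deterministic algorithm is matched by a linear rule with the same number of nodes. This is the theorem of Smolyak and Bakhvalov (see Novak (1988)). So it is enough to consider a linear randomized rule $Q$.

For $u\subset\{1,\dots,d\}$ let
$$\chi_u(\mathbf t)=\prod_{i\in u}\big(2\cdot1_{[0,1/2]}(t_i)-1\big).$$
These functions are orthonormal, and $\|\chi_u\|_{HK}\le3^{|u|}$. Choose $2n$ sets of cardinality $k$. For any two of them, $\chi_u\chi_v=\chi_{u\triangle v}$ has norm at most $9^k$.

The $2n\times2n$ matrix $G=(Q(\chi_u\chi_v))$ has rank at most $n$, so $\|G-I\|_F^2\ge n$. The entries of $G-I$ are the errors of $Q$ for the functions $\chi_u\chi_v$. One of these $4n^2$ entries has mean square at least $1/(4n)$. This proves the first claim.

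For the second claim fix an even integer $a$ with $a^{r-1/2}>9$. Take $d=ak$ and $n=a^k/2$, so that $\binom dk\ge2n$. The bound $Cd^qn^{-r}$ would imply that $(a^{r-1/2}/9)^k$ grows at most polynomially in $k$, which is false. ∎

We finally show that the exponent $3/4$ is the best that a bound on the factorization norm can give. The proof uses Bakhvalov's method of random signs (see Novak (1988)).

THEOREM 5. *Let $n\ge1$ and $2^m\ge8n$. Consider the functions $F:\{-1,1\}^m\to\mathbb R$ all of whose unfoldings have $\gamma_2$-norm at most one. Every randomized algorithm for the mean that uses at most $n$ values, adaptively or not, has root mean square error at least $n^{-3/4}/7$ for some such $F$.*

Proof. Let $k$ be the smallest integer with $4^k\ge2n$. Then $4^k<8n$ and $2k\le m$. Let $F$ depend only on the first $2k$ variables, and let its $4^k$ values be independent random signs multiplied by $2^{-k/2}$. Every unfolding has at most $2^k$ distinct rows or at most $2^k$ distinct columns. By (12), $F$ belongs to the class.

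Fix the random choices of the algorithm. When it stops, at least $4^k/2$ of the signs have not been seen. Given the observed values, these signs are still independent and uniform. Hence the conditional variance of the mean of $F$ is at least
$$\tfrac12\,4^k\cdot2^{-k}\cdot4^{-2k}=\tfrac12\,8^{-k}\ge\tfrac12(8n)^{-3/2}\ge n^{-3/2}/49.$$
Averaging over the random choices of the algorithm and applying Fubini's theorem completes the proof. ∎

For this class, Theorems 1 and 5 determine the infimum of the exponents $p$ in bounds of the form $Cm^q\varepsilon^{-p}$. It equals $4/3$, both for the number of function values and for the total cost. An algorithm with a smaller exponent for $F_d$ would have to use more than the norms of the unfoldings.
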